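# Effective resistance governs learning in under-excited planar meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy voltage samples are needed to learn a power grid in which almost every node has zero injection. We use the DC model on planar grids with bounded degree $\Delta$, bounded inner faces and a bounded range of susceptances. The nodes that exchange power may be as few as $2\Delta+1$ on the perimeter, or $O(\log N)$ placed at random, subject to a disjoint-path condition. Their injections may have any non-singular covariance. A sparse regression then finds all zero-injection nodes, and the edges of each one that meets a local combinatorial condition. With Gaussian injections and white noise of known variance, it needs $e^{O(\mathcal R)}\,\mathrm{polylog}\,N$ samples, where $\mathcal R$ is the effective-resistance diameter of the $N$-node graph. No genericity is assumed. For a bounded number of excited nodes and a sufficiently wide susceptance range, and under mild further conditions on the graph, every algorithm needs $e^{\Omega(\mathcal R)}$ samples in the worst case. Where both bounds apply, polynomially many samples suffice if and only if $\mathcal R=O(\log N)$.

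**Index Terms:** Topology learning, zero-injection nodes, effective resistance, unique continuation, sample complexity.

## I. Introduction

Nodal voltages are often the only real-time evidence of which lines in a grid are in service, and many methods infer the topology from them [2]. When all nodes have uncorrelated, non-zero injections, the inverse voltage covariance reveals the edges of a triangle-free grid [3]. Deka, Doddi, Misra and Salapaka [1] introduced the under-excited problem, in which an unknown set of nodes has zero injection. They solve it by constrained regression and Kron reduction, and bound the tolerable noise in the infinite-sample limit. Their zero-injection nodes must be non-adjacent, so a constant fraction of a bounded-degree grid is still excited. Radial grids can be learned by probing all their leaves [4]. When currents are also metered, $N-1$ independent operating points are needed in the absence of prior structure [5], and sparsity can reduce this number [6]. For generic weights, disjoint paths determine which nodal responses are linearly independent [7], [8], but such criteria do not quantify the independence.

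That quantity decides whether learning is tractable. Each zero-injection node averages the voltages of its neighbors. The differences that distinguish one topology from another could therefore fade geometrically with the distance from the excited nodes. On a square lattice this would mean $e^{\Omega(\sqrt N)}$ samples. Our aim is to find the true rate for planar meshes.

### A. Contribution

We show that the rate is set by the effective-resistance diameter $\mathcal R$, not by the hop distance. The results concern planar grids with bounded degrees, inner faces and susceptance range (Assumption 2).

*First*, suppose the excited nodes are well linked to the grid, and lie on the perimeter or are placed at random (Assumption 3). Then a sparse version of the regression in [1] has margin $e^{-O(\mathcal R)}$ at every node that meets a local condition (Theorem 1). This gives a polynomial-time algorithm with a finite-sample guarantee (Theorem 3 and Corollary 1). Zero-injection nodes may be adjacent and injections may be correlated.

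*Second*, with $k$ excited nodes, no algorithm can do better than $e^{\Omega(\mathcal R/k)}$ samples, up to polynomial factors (Theorem 4). This holds for every such graph without twin nodes or a separating edge, once the susceptance range exceeds a constant.

For example, the edges at all zero-injection nodes of a square lattice can be learned from polynomially many noisy samples, with eleven suitably placed excited nodes and a reference. On a long strip of fixed width, exponentially many samples are necessary.

The main tool is a quantitative unique continuation theorem for potentials with few sources (Theorem 2). It is a discrete counterpart of the link between sign changes and growth of planar harmonic functions [10], and its proof adapts the length-area method [11]. Unique continuation on periodic planar graphs is studied in [12], [13], where the function is assumed bounded on most of the graph. Non-degeneracy for all positive weights is known for boundary measurements of circular planar networks [9]. We also borrow a planarity argument of van der Holst [14], a cycle-space argument of Timár [15], Toupin's energy method [16] and the $\varepsilon$-net argument [17].

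Section II fixes the model. Section III gives the algorithm and its guarantees, and Section IV proves the continuation theorem. Section V contains the lower bound, Section VI treats lattices, and Section VII concludes.

## II. Preliminaries

### A. Notation

The grid is a simple connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N$ nodes. For $W\subseteq\mathcal V$, let $\partial W$ be the set of nodes outside $W$ with a neighbor in $W$. *Disjoint* paths share no node, and a single node counts as a path. With a unit resistor on every edge, put
$$\mathcal R=1+\max_{u,v}R_{\rm eff}(u,v).$$
Thus $\mathcal R$ depends only on the graph. The letters $C,c$ denote positive constants that may change between lines. Unless stated otherwise, they depend only on the parameters $\Delta,\ell,\kappa,M$ introduced below.

### B. Power grid basics

Let $H$ be the Laplacian weighted by the susceptances $\beta_{uv}>0$. In the DC model, injections and phase angles satisfy $p=H\theta$. The reference node $0$ has $\theta_0=0$ and balances the other injections.

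For any $\phi\in\mathbb R^{\mathcal V}$, edge $uv$ carries the *current* $\beta_{uv}|\phi_u-\phi_v|$ from its higher end to its lower end. The *poles* of $\phi$ are the nodes where $H\phi\ne0$, and $\phi$ is *harmonic* at the others. We use two standard facts [18].

**(F1)** A component $W\neq\mathcal V$ of $\{\phi>t\}$ has positive outflow, so it contains a node with $H\phi>0$. The same holds with both signs reversed.

**(F2)** The currents decompose into weighted paths along which $\phi$ strictly decreases. The paths that start or end at $v$ have total weight $|(H\phi)_v|$.

### C. Structure recovery problem

Let $\mathcal U$ be the unknown set of zero-injection nodes. The other nodes are called *ports*. They consist of the reference and $k\ge1$ excited nodes.

**Assumption 1.** The injections at the excited nodes have mean zero and an unknown covariance $\Sigma_p\succeq I$.

For $i\in\mathcal U$, flow conservation reads
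$$\theta_i=\sum_j a^i_j\theta_j,\qquad a^i_j=\beta_{ij}/H(i,i),$$
where $a^i_j=0$ if $j$ is not a neighbor of $i$. From the angles alone, we seek $\mathcal U$ and the vectors $a^i$. These give all edges that meet $\mathcal U$, and the ratios of their susceptances at each node of $\mathcal U$. Edges between two ports are outside the problem, since a change in such an edge can be offset by a change in the unknown, correlated injections.

For sample bounds we use the *Gaussian model*. We observe $T$ independent copies of $\theta+n$. The injections are Gaussian with $I\preceq\Sigma_p\preceq\lambda I$, and the noise $n\sim\mathcal N(0,\sigma^2I)$ is independent of them, with $\sigma$ known.

## III. Identifying zero-injection nodes and their edges

### A. Structural assumptions

**Assumption 2.** $\mathcal G$ is a 2-connected plane graph. Degrees are at most $\Delta$, every inner face has at most $\ell$ edges, and $1\le\beta_{uv}\le\kappa$ on every edge.

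**Assumption 3.** One of the following holds.

(a) Every connected set of $M$ nodes has $2\Delta+1$ disjoint paths to ports on the outer face.

(b) Any two connected sets of $M$ nodes are joined by $2\Delta+1$ disjoint paths. The ports include $C\log(N/\zeta)$ nodes drawn uniformly and independently after the susceptances are fixed, with $C$ sufficiently large.

Further ports may lie anywhere. Under (b), the results of this section hold with probability at least $1-\zeta$ over the placement.

Our last condition is local and concerns one node $i\in\mathcal U$ at a time. A *pattern* at $i$ is a pair of disjoint sets $W_+,W_-\subseteq\mathcal U$, with at most $(\Delta+1)M$ nodes in total, such that
$$i\in W_+,\qquad W_+\text{ is connected},\qquad \partial W_-\subseteq W_+\cup\partial W_+ .$$
If $W_-$ has $n_-$ components, the *count* of the pattern is
$$\nu=n_-+\bigl|\partial W_+\setminus(W_-\cup\partial W_-)\bigr| .$$
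The trivial pattern $(\{i\},\emptyset)$ has count $\deg i$. We call $i$ *regular* if every other pattern at $i$ has a larger count.

For $W_-=\emptyset$, this says that a small cluster around $i$ has more neighbors than $i$ itself. If it did not, $\theta_i$ would also be an average over the neighbors of the cluster, and this average would be at least as sparse as the true one. Regularity does not involve the susceptances. Appendix B verifies it for lattices.

### B. Noiseless setting

We add a sparsity constraint to the nodal regression of [1].

**Sparse Nodal Regression:**
$$\min_a\ \mathbb E(\theta_i-a^T\theta)^2\quad\text{s.t.}\quad a\ge0,\ \ \mathbf 1^Ta=1,\ \ a_i=0,\ \ \|a\|_0\le m. \tag{1}$$

**Theorem 1.** *Under Assumptions 1–3, let $a$ be feasible for (1) with $m\le\Delta$, and let its cost be at most $\delta^2$.*

*(i) If $i$ is a port, then $\delta\ge e^{-C\mathcal R}$.*

*(ii) If $i\in\mathcal U$ is regular and $m\le\deg i$, then $\|a-a^i\|_\infty\le e^{C\mathcal R}\delta$.*

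The proof rests on the next result, which is established in Section IV. Call a non-empty set $Z$ an *anchor* if it lies on the outer face, or if $Z=O\cup\partial O$ for a connected set $O$.

**Theorem 2.** *Under Assumption 2, let $\psi$ have at most $r$ poles, where $r\ge2$, and let $|\psi|\le\delta$ on an anchor $Z$. Then every set $W$ with $2r-1$ disjoint paths to $Z$ contains a node at which*
$$|\psi|\le |Z|\,e^{C\mathcal R}\,\delta .$$
*Here $C$ depends only on $r,\Delta,\ell,\kappa$.*

From now on, put $K=4\Delta\kappa+1$.

*Proof of Theorem 1.* We may assume $\delta>0$. Let $y=e_i-a$, where $e_i$ is the $i$th unit vector. Since $\mathbf 1^Ty=0$, there is a $\psi$ with $H\psi=y$ and $\psi_0=0$. It has at most $r=\Delta+1$ poles. As $y^T\theta=\psi^Tp$, Assumption 1 gives
$$|\psi|\le\delta\quad\text{at every port.} \tag{2}$$

*Step 1: localization.* We claim that every connected set of $M$ nodes contains a node with $|\psi|\le\rho$, where $\rho=e^{C\mathcal R}\delta$.

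Under Assumption 3(a), apply Theorem 2, taking as $Z$ the ports at which the $2\Delta+1$ paths end.

Under Assumption 3(b), let $\gamma=\frac12\Delta^{-M-1}$. The functions whose poles lie in a given set of $r$ nodes form a space of dimension $r$, which contains the constants. Hence only $N^{O(r)}$ sets have the form $\{\phi>t\}$ for a function $\phi$ with at most $r$ poles. By a union bound, with probability at least $1-\zeta$ the ports meet all such sets of size at least $\gamma N$. This event does not depend on $i$ or $a$.

On this event, (2) shows that fewer than $2\gamma N$ nodes have $|\psi|>\delta$. A ball of hop radius $M$ has at most $\Delta^{M+1}$ nodes, so some such ball contains none of these nodes. That ball is an anchor, and it contains a connected set of $M$ nodes unless $N<M$. Theorem 2 again proves the claim.

Each component of $\{\psi>\rho\}$ or $\{\psi<-\rho\}$ therefore has fewer than $M$ nodes. By (F1), each contains a pole. So at most $rM$ nodes have $|\psi|>\rho$, and by (2) none of them is a port.

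*Step 2: signs.* By the pigeonhole principle, there is a $\xi\in[\rho,K^{rM}\rho]$ such that $|\psi|$ takes no value in $(\xi,K\xi]$. Put $W_\pm=\{\pm\psi>K\xi\}$. If both sets are empty, then $1=y_i\le2\Delta\kappa\xi$, which implies both (i) and (ii). Assume that they are not both empty.

If a node $v\notin W_+\cup W_-$ is adjacent to $W_+$ but not to $W_-$, then
$$y_v\le2\Delta\kappa\xi-(K-1)\xi<0 .$$
Likewise $y_v>0$ if $v$ is adjacent to $W_-$ but not to $W_+$.

The only positive entry of $y$ is $y_i$. If $W_+$ were empty, then $y$ would be positive on $\partial W_-$. That set has at least two nodes, because $\mathcal G$ is 2-connected and at least two ports lie outside $W_-$. So $W_+\ne\emptyset$. By (F1), $W_+$ is connected and contains $i$. In particular $i\in\mathcal U$, which completes the proof of (i).

*Step 3: regularity.* By Step 2, $(W_+,W_-)$ is a pattern at $i$. The vector $y$ is negative at some node of each component of $W_-$, and at every node of $\partial W_+\setminus(W_-\cup\partial W_-)$. Hence $\nu\le m\le\deg i$, and the pattern is trivial.

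Thus $|\psi|\le\xi$ away from $i$. With $\alpha=\psi_iH(i,i)$, we obtain
$$\|(e_i-a)-\alpha(e_i-a^i)\|_\infty\le2\Delta\kappa\xi .$$
Coordinate $i$ gives $|1-\alpha|\le2\Delta\kappa\xi$. Therefore $\|a-a^i\|_\infty\le4\Delta\kappa\xi$. ∎

**Requirement of Assumption 3:** Some condition on the placement is needed. Take a square lattice of odd width with equal susceptances, and put all ports on the middle column. Mirror-image nodes then have identical angles, even with $\sqrt N$ ports.

**Requirement of planarity:** Join corresponding nodes of two $n\times n$ lattices, use unit susceptances, and put all ports on the perimeters. Here $\mathcal R=O(\log n)$. The angle difference $f$ between the layers satisfies $6f_v=\sum_{u\sim v}f_u$ at interior lattice sites. So $|f|$ at the center is at most $(2/3)^{n/2-1}\max|f|$. Exchanging the labels of the two central nodes changes the topology, but changes the angles by an exponentially small amount.

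### C. Noisy setting

**Algorithm 1.** The input is an estimate $\hat\Sigma$ of $\Sigma_\theta=\mathbb E[\theta\theta^T]$ and a threshold $\tau$. For each node $i$:

1. For $m=1,\dots,\Delta$, solve (1) with the cost replaced by $(e_i-a)^T\hat\Sigma(e_i-a)$. Stop at the first $m$ for which the minimum is at most $\tau$.
2. If there is no such $m$, declare $i$ a port.
3. Otherwise declare $i\in\mathcal U$, return the minimizer as the estimate of $a^i$, and join $i$ to its support.

**Theorem 3.** *Under Assumptions 1–3, let $0<\varepsilon<1/(\Delta\kappa)$ and $\tau\le\varepsilon^2e^{-C\mathcal R}$. Suppose that every entry of $\hat\Sigma-\Sigma_\theta$ has magnitude at most $\tau/4$. Then Algorithm 1 returns $\mathcal U$ exactly. For every regular node $i$, it returns the true neighbors of $i$ and estimates each entry of $a^i$ to within $\varepsilon$.*

*Proof.* Since $\|e_i-a\|_1=2$, the estimated and true costs differ by at most $\tau$. For $i\in\mathcal U$, the vector $a^i$ has true cost zero, so the search stops at some $m\le\deg i$.

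Every accepted vector has true cost at most $2\tau$. By Theorem 1, no port is accepted, and $\|a-a^i\|_\infty\le\varepsilon$ at a regular node. The non-zero entries of $a^i$ are at least $1/(\Delta\kappa)$. Hence the support of $a$ contains all neighbors of $i$, and it has at most $\deg i$ elements. ∎

In the noise model of [1], $\hat\Sigma=\Sigma_\theta+\Sigma_n$ with $\Sigma_n$ unknown and arbitrary. Theorem 3 then tolerates noise variances up to $\varepsilon^2e^{-C\mathcal R}$. If the noise covariance is known, any noise level can be overcome by sampling.

**Corollary 1.** *Under Assumptions 1–3 and the Gaussian model, take $\tau=\varepsilon^2e^{-C\mathcal R}$ and let $\hat\Sigma$ be the sample covariance minus $\sigma^2I$. The conclusions of Theorem 3 hold with probability at least $1-\zeta$ over the samples if*
$$T\ge e^{C'\mathcal R}\,(\lambda k+\sigma^2)^2\,\varepsilon^{-4}\log(N/\zeta),$$
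*where $C'$ depends only on $\Delta,\ell,\kappa,M$.*

*Proof.* A unit transfer from an excited node to the reference produces angles of magnitude at most $\mathcal R$. So every observed coordinate has variance at most $v=\lambda k\mathcal R^2+\sigma^2$. By Bernstein's inequality and a union bound, with probability at least $1-\zeta$ all entries of $\hat\Sigma-\Sigma_\theta$ have magnitude at most $Cv\sqrt{\log(N/\zeta)/T}$. This is at most $\tau/4$. ∎

**Computational Complexity:** Given $\hat\Sigma$, enumerating supports leaves $O(N^{\Delta+1})$ quadratic programs, each in at most $\Delta$ variables.

## IV. Propagation of small potentials

This section proves Theorem 2. We may assume $\delta>0$. Call the poles of $\psi$ *sources*.

Let $h$ agree with $\psi$ on $Z$ and be harmonic elsewhere. Then $|h|\le\delta$. The function $\phi=\psi-h$ vanishes on $Z$, and
$$H\phi=H\psi-\mu,\qquad \operatorname{supp}\mu\subseteq Z,\qquad \|\mu\|_1\le\eta:=2\Delta\kappa|Z|\delta .$$

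If $Z$ lies on the outer face, place a new node in that face, join it to $Z$, and let $O$ consist of this node, with $\phi=0$ there. Otherwise let $O$ be the set in the definition of an anchor. In both cases we have a plane graph $\mathcal G^+\supseteq\mathcal G$ in which $O$ is connected, every node of $Z$ is in or adjacent to $O$, and no current touches $O$.

Let $I_e$ be the current of $\phi$ on the edge $e$. For $v\in\mathcal V$, define
$$s(v)=\sum_{e\ni v}I_e,\qquad d(v)=\min_{\gamma}\sum_{u\in\gamma}s(u),\qquad D_\rho=\{v:d(v)\le\rho\},$$
where $\gamma$ ranges over the paths of $\mathcal G$ from $Z$ to $v$, with both ends included. The set $D_\rho\cup O$ is connected in $\mathcal G^+$. Since $\beta\ge1$, summing potential drops along an optimal path gives
$$|\phi|\le\rho\quad\text{on }D_\rho\cup\partial D_\rho . \tag{3}$$

We need three lemmas. The first says that $D_\rho$ has quadratic area when $s$ is regarded as a length.

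**Lemma 1.** *For $\rho\ge\eta$, we have $\sum_{v\in D_\rho}s(v)^2\le C\rho^2$.*

*Proof.* Call an edge *near* if it has an end in $D_\rho$. A near edge carries current at most $\rho$. Fix a level $t$ that is not a value of $\phi$. We show that the near edges crossing this level carry total current at most $C\rho$.

By (F1), each component of $\{\phi>t\}$ or $\{\phi<t\}$ in $\mathcal G^+$ contains $O$ or a source. So there are at most $r+1$ components, and it suffices to treat the edges between one upper component $P$ and one lower component $Q$. On the sphere, the region between the subgraphs induced by $P$ and $Q$ is an annulus. The $P$–$Q$ edges cross it in a cyclic order.

Let $n=r^2+1$, and suppose that the near $P$–$Q$ edges carry more than $n(n+3)\rho$. Going around the annulus, we can greedily select near edges $e_1,\dots,e_n$ so that each of the $n$ gaps between consecutive selected edges carries more than $(n+1)\rho$. Let $Y$ be the union of $O$ with optimal paths from $Z$ to an end of each $e_j$ in $D_\rho$. Then $Y$ is connected, and the sum of $s$ over $Y\cap\mathcal V$ is at most $n\rho$.

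Decompose the current as in (F2). The paths that meet $Y$ have total weight at most $n\rho$. Those with an end that is not a source have total weight at most $\eta\le\rho$. Hence each gap is crossed by a path that avoids $Y$ and joins two sources.

Since $n>r^2$, two of these paths, crossing different gaps, have the same start and the same end. Each stays in $P$ until it crosses the level, and in $Q$ afterwards. Their union therefore contains a cycle that avoids $Y$ and meets the annulus in exactly their two crossing edges.

These two edges cut the annulus into two parts, which lie on opposite sides of the cycle. Each part contains some $e_j$. But every $e_j$ has an end in the connected set $Y$, which the cycle avoids. This contradiction proves the bound at level $t$.

By (3), near edges cross only levels in $[-\rho,\rho]$. Integrating over $t$ gives
$$\sum_{uv\text{ near}}I_{uv}|\phi_u-\phi_v|\le C\rho^2 .$$
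Finally, $s(v)^2\le\Delta\kappa\sum_{u\sim v}I_{uv}|\phi_u-\phi_v|$. ∎

On a graph, $s$ can increase abruptly from one node to the next. The second lemma limits the number of places where this happens. A *jump at scale $\rho$* is a node $v\in Z\cup\partial D_\rho$ with $s(v)>K\rho$.

**Lemma 2.** *For $\rho\ge\eta$, there are at most $2r-2$ jumps at scale $\rho$.*

*Proof.* A jump $v$ lies outside $D_\rho\cup O$, is adjacent to that set in $\mathcal G^+$, and has $|\phi_v|\le\rho$.

Suppose that $v$ is not a source. Its inflow and outflow differ by at most $\rho$, so each exceeds $(K-1)\rho/2=2\Delta\kappa\rho$. Therefore $v$ has a neighbor with $\phi>\rho$ and a neighbor with $\phi<-\rho$.

Let $J$ be the number of jumps that are not sources. If $J=0$, there are at most $r\le2r-2$ jumps. Otherwise, let $n$ be the total number of components of $\{\phi>\rho\}$ and $\{\phi<-\rho\}$. Contract each of them, and also $D_\rho\cup O$, to a point. Together with the $J$ jumps, these points span a simple bipartite planar graph with $J+n+1$ nodes and at least $3J$ edges. Euler's formula gives
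$$3J\le2(J+n+1)-4,\qquad\text{so}\qquad J\le2n-2 .$$
By (F1), each of the $n$ components contains a source, and that source is not a jump. So $n\le r$, and the number of jumps is at most $2n-2+(r-n)\le2r-2$. ∎

The third lemma lets a path go around the jumps. Its proof is in Appendix A.

**Lemma 3.** *Under Assumption 2, let $z,w$ lie in the same component of $\mathcal G-S$, and let $\gamma$ be any $z$–$w$ path in $\mathcal G$. Then some $z$–$w$ path avoids $S$ and stays within $(|S|+1)\ell$ hops of $\gamma$.*

*Proof of Theorem 2.* Put
$$\rho_j=(2K+2)^j\eta,\qquad A_j=D_{\rho_{j+1}}\setminus D_{\rho_j},$$
and let $S_j$ be the set of jumps at scale $2\rho_j$. Suppose that $W\cap D_{\rho_m}=\emptyset$. We show that $m\le C\mathcal R$. In view of (3) and $|\psi|\le|\phi|+\delta$, this proves the theorem.

Let $j<m$, and let $\gamma'$ be a path from $Z$ to $W$ that avoids $S_j$. Consider its first node $v$ with $d(v)>2\rho_j$. Since $v$ is not a jump,
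$$d(v)\le2\rho_j+2K\rho_j=\rho_{j+1} .$$
Take the segment of $\gamma'$ that ends at $v$ and begins just after the last earlier node in $D_{\rho_j}$, or at the start if there is no such node. This segment lies in $A_j$, and its total $s$ is at least $d(v)-\rho_j$. Hence
$$\sum_{u\in\gamma'\cap A_j}s(u)\ge\rho_j . \tag{4}$$

By Lemma 2, each $S_j$ misses one of the $2r-1$ given paths. So one of those paths, with ends $z\in Z$ and $w\in W$, avoids $S_j$ for at least $m/(2r-1)$ indices $j<m$. Call these indices *good*.

Send a unit electrical current from $z$ to $w$ through unit resistors. By (F2), it defines a random $z$–$w$ path $\gamma$ that uses each edge with probability equal to its current. (If $z=w$, take the one-node path.) The squares of these probabilities sum to $R_{\rm eff}(z,w)$. Let $\pi(v)$ be the probability that $v$ is within $(2r-1)\ell$ hops of $\gamma$. Since degrees are bounded,
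$$\sum_v\pi(v)^2\le C\mathcal R . \tag{5}$$

For a good $j$, Lemma 3 supplies a path $\gamma'$ that avoids $S_j$ and lies within that distance of $\gamma$. Take expectations in (4), and then use the Cauchy–Schwarz inequality and Lemma 1:
$$\rho_j\le\sum_{v\in A_j}\pi(v)s(v)\le C\rho_{j+1}\Bigl(\sum_{v\in A_j}\pi(v)^2\Bigr)^{1/2}.$$
Thus each good $A_j$ contributes at least a positive constant to the sum in (5). The sets $A_j$ are disjoint, so $m\le C\mathcal R$. ∎

## V. Samples needed by any algorithm

Two nodes are *twins* if exchanging their labels preserves $\mathcal E$. A regular node $v$ has no twin $v'\in\mathcal U$, because $(\{v\},\{v'\})$ would be a pattern of count 1. An edge is *separating* if deleting both its ends disconnects $\mathcal G$.

**Theorem 4.** *Let the graph $\mathcal G$ be as in Assumption 2, with no separating edge and no two twins in $\mathcal U$. The $k$ excited nodes may lie anywhere. There are constants $\kappa_0,C,c$, depending only on $\Delta$ and $\ell$, such that the following holds when $\mathcal R\ge Ck$.*

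*There are susceptances in $[1,\kappa_0]$ and two nodes $v,v'\in\mathcal U$ whose exchange changes the topology. In the Gaussian model, any test that tells the two grids apart with probability at least $2/3$ needs*
$$T\ge\frac{c\,\sigma^2}{\lambda k\mathcal R}\;e^{c\mathcal R/k}$$
*samples, even if it also observes the injections.*

*Proof.* Let $g$ be the potential of a unit current through unit resistors, between two nodes that attain the maximum in the definition of $\mathcal R$. Its range has length $\mathcal R-1$, and it changes by at most 1 along an edge. Put $L=(\mathcal R-1)/(2k+4)$. After adding a constant to $g$, we may assume that $(-L,L)$ lies between its extreme values and that no port has $|g|<L$.

Some node has $|g|\le1$. Since $\mathcal R$ is large, $\mathcal G$ is not a single cycle, so an inner face through that node contains a node $u$ of degree at least 3. The node $u$ and its neighbors have $|g|\le\ell+1<L$, and hence lie in $\mathcal U$.

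*Step 1: creating a tie.* Write $g^\beta$ for the potential of the same unit transfer under susceptances $\beta$. We find $\beta\in[\frac12,\Lambda]^{\mathcal E}$, with $\Lambda=\Lambda(\Delta,\ell)$, such that $g^\beta$ takes the same value at two nodes $v,v'$ among $u$ and its neighbors.

Suppose there is no such $\beta$. By continuity, the order of these values is then the same for all $\beta$ in the box. Reversing the transfer if necessary, we may assume that two neighbors satisfy
$$g^\beta(u_1)>g^\beta(u_2)>g^\beta(u).$$

Set $\beta_{uu_1}=\Lambda$, keep all other susceptances equal to 1, and put $D=g^\beta(u_1)-g^\beta(u)$. The inflow at $u$ is at least $\Lambda D$. So some neighbor $w$ has $D'=g^\beta(u)-g^\beta(w)\ge\Lambda D/\Delta$.

Now lower $\beta_{uw}$ to $\frac12$. Up to an additive constant, the potential becomes $g^\beta-\frac12D'f$, where $f$ is the potential of a unit transfer from $w$ to $u$ in the new grid, with $f(u)=0$. We have $f\ge0$ and $f(w)\ge1/\Delta$.

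The edge $uu_1$ is not separating. By Lemma 3, applied to the path $w,u,u_2$, there is a path of bounded length from $w$ to $u_2$ that avoids $u$ and $u_1$. At each node after $w$ on this path, $f$ is the unweighted average over the neighbors. Each step therefore loses at most a factor $\Delta$, and $f(u_2)\ge c$ with $c$ independent of $\Lambda$.

The new potential at $u_2$, minus that at $u$, is at most $D-c\Lambda D/(2\Delta)$. This is negative for large $\Lambda$, a contradiction.

Fix a $\beta$ with a tie and double all its entries. The tie persists, and the susceptances lie in $[1,\kappa_0]$ with $\kappa_0=2\Lambda$.

*Step 2: decay.* Let $h$ be the potential under $\beta$ of a unit transfer from an excited node to the reference. Consider levels $t\in(-L,L)$ that are not values of $g$, and let $E_t$ be the set of edges on which $g$ crosses $t$. The net current of $h$ through $E_t$ is a number $\alpha\in\{0,\pm1\}$ that does not depend on $t$. So $\tilde h=h-\alpha g^\beta$ is harmonic on $\{|g|<L\}$ and has zero net current through every $E_t$.

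Let $F(t)$ be the sum of $\beta_{xy}(\tilde h_x-\tilde h_y)^2$ over the edges with both ends in $\{|g|\le t\}$. The functions $h$ and $g^\beta$ each have total energy at most $\mathcal R$, so $F\le4\mathcal R$. For an inner face $\Phi$, put $b(\Phi)=\sum_{xy\in\Phi}|\tilde h_x-\tilde h_y|$. Let $B(t)$ be the sum of $b(\Phi)$ over the inner faces that contain an edge of $E_t$.

By (F1), both $\{g>t\}$ and $\{g<t\}$ are connected. Hence $E_t$ is a cycle in the dual graph, and it visits the outer face at most once. Its inner faces form a connected chain, so $\tilde h$ oscillates by at most $B(t)$ on the ends of $E_t$. The total absolute current of $\tilde h$ on $E_t$ is at most $\kappa_0B(t)$. Since the net current is zero, summation by parts gives
$$F(t)\le\kappa_0\bigl(B(t_+)^2+B(t_-)^2\bigr)\quad\text{for }\ -L<t_-<-t,\ \ 1\le t<t_+<L . \tag{6}$$

Let $t'=t+2\ell+1<L$. Every inner face crossed by a level in $[t+\ell,t+\ell+1]$ lies in the band $\{t<g\le t'\}$. The energy of $g$ in this band is at most $2\ell+1$, since each level carries unit current. By the Cauchy–Schwarz inequality,
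$$\int_{t+\ell}^{t+\ell+1}B\;\le\sum_{\Phi\text{ in the band}}\operatorname{osc}_\Phi(g)\,b(\Phi)\;\le\;C\sqrt{F(t')-F(t)} .$$
The same bound holds on the negative side. Choosing $t_\pm$ accordingly in (6) gives $F(t)\le C\,(F(t')-F(t))$, that is,
$$F(t)\le\frac{C}{C+1}F(t') .$$
Iteration yields $F(\ell+1)\le C\mathcal Re^{-cL}$. Because $g^\beta(v)=g^\beta(v')$, we conclude that
$$(h_v-h_{v'})^2=(\tilde h_v-\tilde h_{v'})^2\le C\mathcal R\,e^{-cL}.$$

*Step 3: testing.* Summing over the excited nodes gives
$$\mathbb E(\theta_v-\theta_{v'})^2\le C\lambda k\mathcal R\,e^{-cL}.$$
Exchanging the labels $v,v'$ changes $\mathcal E$, since they are not twins. Its only effect on the angles is to exchange $\theta_v$ and $\theta_{v'}$. The Kullback–Leibler divergence between the two joint laws of injections and measurements is therefore $T\,\mathbb E(\theta_v-\theta_{v'})^2/\sigma^2$. By Pinsker's inequality, a successful test requires this to be at least $2/9$. ∎

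The two grids in Theorem 4 are isomorphic and have the same ports, so they satisfy the same structural assumptions. Corollary 1 and Theorem 4 thus combine as follows.

**Corollary 2.** *Fix $\Delta,\ell,M,k,\lambda$, a noise level $\sigma>0$ and a range $\kappa\ge\kappa_0$. Let a grid satisfy Assumptions 2 and 3(a), with no separating edge and with all nodes of $\mathcal U$ regular. Let $T^*$ be the least number of samples in the Gaussian model with which some estimator finds all edges meeting $\mathcal U$ with probability at least $2/3$, for every labelling of the nodes and all admissible $\beta$ and $\Sigma_p$. Once $\mathcal R$ exceeds a constant,*
$$e^{c\mathcal R}\le T^*\le e^{C\mathcal R}\log N ,$$
*with constants that depend only on the fixed parameters. In particular, along any sequence of such grids, $T^*$ is polynomial in $N$ if and only if $\mathcal R=O(\log N)$.*

## VI. Rectangular lattices

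Consider the $m\times n$ square lattice, where $n_0\le m\le n$ and $n_0$ is an absolute constant. Take twelve ports: the three nodes at each end of the first column and of the last column.

Assumption 2 holds with $\Delta=\ell=4$, and no edge is separating. Appendix B verifies Assumption 3(a) with $M=65$, and shows that every zero-injection node is regular. The standard cutset and flow estimates [18] give $\mathcal R=\Theta(n/m+\log m)$. By Corollary 2, for fixed $\kappa\ge\kappa_0$,
$$\log T^*=\Theta\!\left(\frac nm+\log m\right).$$
Thus eleven excited nodes permit learning from polynomially many samples exactly when the aspect ratio $n/m$ is $O(\log N)$. For a square lattice this holds even though most nodes are $\Omega(\sqrt N)$ hops from every port.

## VII. Conclusion

Under our linkage and regularity conditions, a planar mesh does not need a positive fraction of excited nodes to be learned efficiently. A bounded number on the perimeter suffices, for all admissible susceptances and for correlated injections. In the setting of Corollary 2, the cost in samples is exponential in the effective-resistance diameter, and Algorithm 1 attains the optimal exponent up to a constant factor and a $\log N$ multiplier.

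The constants in our proofs are large. The results are scaling laws and do not give practical sample sizes, and we report no simulations. It remains to find the sharp exponents, and the quantity that replaces $\mathcal R$ when inner faces are unbounded or lines cross.

## Appendix

### A. Proof of Lemma 3

Choose $t\in\{0,\ell,\dots,|S|\ell\}$ such that no node of $S$ has hop distance from $\gamma$ in $(t,t+\ell]$. Let $\mathcal G'$ be the subgraph induced by the nodes within $t+\ell$ hops of $\gamma$. Let $A$ be the component of $z$ in $\mathcal G'-S$, and suppose that $w\notin A$.

Let $E'$ be the set of edges of $\mathcal G'$ with exactly one end in $A$. Each has an end in $S$, and that end is within $t$ hops of $\gamma$. An inner face containing an edge of $E'$ therefore lies in $\mathcal G'$, and so contains an even number of edges of $E'$. The inner faces generate the cycle space of $\mathcal G$ modulo 2. Hence every closed walk uses $E'$ an even number of times.

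The path $\gamma$ uses $E'$ an odd number of times, and therefore so does every $z$–$w$ path. Thus every such path meets $S$, a contradiction. ∎

### B. Verification for lattices

*Linkage.* Delete a set $S$ of at most 8 nodes. The rows and columns that miss $S$ lie in a single component, and at most 64 nodes lie outside it. The twelve half-rows that start at the ports are disjoint, so one of them misses $S$. That half-row meets a column that misses $S$, and so lies in the large component.

Hence $S$ cannot separate a set of 65 nodes from the ports, or from another set of 65 nodes. Menger's theorem gives the nine paths required in Assumption 3(a), and also those required in 3(b).

*Regularity.* Take a non-trivial pattern and let $W=W_+\cup W_-$. Every node of $\partial W$ is adjacent to $W_+$, and $W$ has bounded diameter. For large $n_0$, after reflections, $W$ misses the top row and the rightmost column. Number the rows and columns from 0, starting at the bottom left.

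Suppose that $W$ meets $h$ rows and has $t$ nodes in the highest of them. In each of these rows, mark the node just to the right of $W$, and the node just to its left if there is one. Also mark the $t$ nodes just above the highest row of $W$. The right-hand marks are adjacent to the connected set $W_+$, so the $h$ rows are consecutive.

Each mark reaches the outer face along a straight ray that avoids $W$ and the other marks. A component of $W_-$ is therefore adjacent to at most two marks. Otherwise that component, $W_+$ and a node in the outer face would form a $K_{3,3}$ minor with three marks. If there are $q$ marks, it follows that $\nu\ge q-n_-$.

Let $q'$ be the number of nodes of $\partial W$ with exactly one neighbor in $W$. That neighbor lies in $W_+$, so $\nu\ge q'+n_-$. Adding the two bounds gives
$$\nu\ge(q+q')/2 . \tag{7}$$
The nodes just beyond the highest row, the rightmost column or the leftmost column of $W$, and adjacent to $W$, all count towards $q'$.

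If $W$ meets both row 0 and column 0, then it meets column 0 in row 3 or higher, because the lower nodes are ports. There are at least four right marks, three left marks and one top mark. So $q\ge8$ and $q'\ge2$, and (7) gives $\nu\ge5$.

Otherwise, after transposing if necessary, $W$ misses column 0. Then $q=2h+t$ and $q'\ge t+2$, so (7) gives $\nu\ge5$ whenever $h+t\ge4$. Two non-trivial cases remain.

- If $(h,t)=(1,2)$, both nodes lie in $W_+$ and are adjacent. Each has degree at least 3, and they have no common neighbor. So $\nu=|\partial W|>\deg i$.
- If $(h,t)=(2,1)$, the top node and the nodes in the extreme columns of $W$ lie in $W_+$. Since $W_+$ is connected, it contains the whole lower row of $W$. So $W_-=\emptyset$ and $\nu\ge q=5$.

In every case $\nu>\deg i$. ∎
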